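\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\dt}{\Delta t}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Neural Operators Learn the Time Step but Not a Random Mesh: A Sharp Size Threshold for Mimicking Finite Element Training Data}
\author{Claude}
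\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural operators for PDEs are usually trained on the output of a numerical solver, and Zhang has proposed that they learn to mimic that solver. We ask how large a network must be to do so, and what it learns when it is smaller. We answer both questions for $P_r$ finite elements with forward Euler time stepping, applied to the Fisher--KPP equation in dimension $d\le3$. The solver has about $N=h^{-d}$ unknowns, and the neural operator has $J$ learnable ReLU basis networks of polylogarithmic size. The answer depends on the mesh. On a uniform mesh, polylogarithmically many basis networks reproduce the solver to every algebraic order. On a random Delaunay mesh, drawn once and used for the whole data set, $J$ must be of order $N$, up to logarithms. Below this threshold the trained network approximates an effective scheme which keeps the Euler step but has no mesh. Its distance from that scheme is $h^{r+1}\sqrt{J/N}$, from above and below, up to logarithms. The effective scheme has error $O(\dt+h^{2r})$, whereas the data have error at least of order $h^{r+1}$. Hence, for $r\ge2$ and small time steps, the network is asymptotically more accurate than its own training data, and enlarging it destroys this gain. The sharp results are proved for periodic boundary conditions. We also prove a gain in accuracy for Dirichlet conditions.
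\end{abstract}

\section{Introduction}
Operator learning replaces repeated PDE solves by a network which maps the input of a problem to its solution. A standard architecture, going back to Chen and Chen \cite{chen} and used in DeepONet \cite{lu}, expands the output in learned basis functions with learned coefficients. The exact solution is rarely available for training, so the labels come from a numerical scheme. They carry a discretization error which is the same every time an input is repeated, and which more samples do not average out.

Approximation theory for these models mostly concerns the exact operator. For semilinear parabolic equations, algebraic size bounds have been obtained by emulating Picard iteration \cite{furuya,schaeffer}. When inexact labels are allowed, their error typically enters as an additive term \cite{adcock}. Zhang \cite{zhang} asked whether a trained network approximates the PDE, the data, or the scheme, and put forward the hypothesis that it mimics the scheme. He supported it by unrolling a finite element method for the Fisher--KPP equation into a ReLU neural operator of polynomial size. That construction spends one basis network on each degree of freedom of the solver.

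There is evidence on both sides of the hypothesis. Patel \cite{patel} measured that surrogates trained on uniform grids reproduce the amplitude and phase errors of their schemes. Koehler and Thuerey \cite{koehler} proved that linear emulators with one or two parameters can beat their solver on Fourier modes other than those used in training, and they observed related effects for nonlinear networks. In numerical analysis, it is classical that a finite element solution can be improved by local averaging \cite{bramble}, or by a least-squares fit in a fixed smooth space \cite{wang}. Those arguments rest on negative norm estimates. They do not cover a learned ReLU basis, since a small deep network can oscillate on the scale of the mesh.

This leads to the question of the present paper: how many learned basis functions are needed to mimic the scheme, and what is learned with fewer? Let $G$ be the exact solution operator and $G_h$ the scheme. Let $\hat F$ be a least-squares fit to $G_h$ with $J$ basis networks. On a uniform mesh the hypothesis holds already for polylogarithmic $J$ (Theorem~\ref{thm_uniform}). On a random mesh we find a fourth candidate, a deterministic effective scheme $\bar G$, and prove (Theorems~\ref{thm_loss} and~\ref{thm_law}) that
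\[
\norm{\hat F-\bar G}\approx h^{r+1}\sqrt{J/N},\qquad
\norm{G_h-\bar G}\sim h^{r+1},\qquad
\norm{\bar G-G}\lesssim \dt+h^{2r},
\]
where $\approx$ hides powers of $\log(1/h)$. The effective scheme has the same Euler step as $G_h$. Its elliptic operator is the harmonic mean of the discrete operators over all meshes, although the network has seen only one of them. To our knowledge, this is the first proof that a neural operator with learned basis functions beats its solver on the training distribution and in the training norm, and the first determination of the size at which it stops doing so.

The main step is to show that, against every $L^2$ test function, the finite element error on a random mesh concentrates like white noise with $N$ degrees of freedom. We derive this from an exact local identity for the Ritz projections on two different meshes. Bounding fluctuations by the effect of local resampling is an idea we take from stochastic homogenization \cite{gloria}. Random meshes have previously been used to quantify discretization error \cite{abdulle}.

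Section~\ref{sec_prelim} collects the quoted results. Section~\ref{sec_method} defines the scheme, the meshes, the effective scheme and the networks. Section~\ref{sec_kpp} contains the analysis, and the Appendix contains the supporting proofs.

\section{Preliminary}\label{sec_prelim}
We fix $d\le3$, a degree $r\ge1$ and a time $T>0$. The number $1/h$ is a sufficiently large integer, and
\[
N:=h^{-d},\qquad \Lambda:=\log(1/h),\qquad \sigma_h:=\Lambda^d h^{r+1+d/2}.
\]
The domain $\Omega$ is the torus $\R^d/\Z^d$, identified with $[0,1)^d$, except in Section~\ref{sec_dirichlet}. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Omega)$. Constants in $\lesssim$ and $\sim$ do not depend on $h$, $\dt$, the mesh, the initial condition or the network.

\begin{lemma}[ReLU approximation \cite{yarotsky,elbrachter}]\label{lem_relu}
Let $M_0\ge1$ and $0<\delta<1/2$. ReLU networks of bounded width approximate, with uniform error $\delta$, the product on $[-M_0,M_0]^2$ with depth $O(\log(M_0/\delta))$, and the cosine on $[-M_0,M_0]$ with depth $O(\log^2(1/\delta)+\log M_0)$.
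\end{lemma}

The pseudo-dimension of a class of functions is the VC dimension of the class of their subgraphs.

\begin{lemma}[Pseudo-dimension \cite{bartlett,haussler}]\label{lem_pdim}
A feedforward ReLU architecture with $P\ge2$ weights and depth $L$, possibly with skip connections, has pseudo-dimension $O(PL\log P)$. If a class with values in $[-M_0,M_0]$ has pseudo-dimension at most $D$, and $0<\delta\le M_0$, then its $\delta$-separated subsets in $L^1(\Omega)$ have at most $e(D+1)(4eM_0/\delta)^D$ elements.
\end{lemma}

\begin{lemma}[Convex distance inequality \cite{talagrand}]\label{lem_talagrand}
Let $Y,Y'$ be events in a finite product of probability spaces, with product measure $\Prob_0$, and let $t,\sigma>0$. Suppose that for each $\omega\in Y$ there are weights $c_i\ge0$ with $\sum_i c_i^2\le\sigma^2$ and $\sum_{i:\,\omega_i\ne\omega_i'}c_i\ge t$ for all $\omega'\in Y'$. Then $\Prob_0(Y)\Prob_0(Y')\le e^{-t^2/(4\sigma^2)}$.
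\end{lemma}

\subsection{Neural operator}
We consider operators of the form
\begin{equation}\label{eq_operator}
F(v_0)(x)=\sum_{j=1}^J p_j(v_0)\,b_j(x),
\end{equation}
with coefficient maps $p_j$ and basis networks $b_j$. Only the basis side will be restricted. Let $\calB$ be the set of all functions $\sum_j c_jb_j$ obtained by varying the numbers $c_j$ and the weights of the $b_j$.

\begin{definition}
A set $\calB$ of square-integrable functions, closed under scalar multiplication, has \emph{capacity} at most $D\ge1$ if $\calB+\R u$ has pseudo-dimension at most $D$ for every continuous $u$.
\end{definition}

Regarding $u(x)$ as one more input, we see from Lemma~\ref{lem_pdim} that a ReLU architecture has capacity $O(PL\log P)$. No bound on the size of the weights is needed.

\section{Methodology}\label{sec_method}
\subsection{The equation and its weak form}
With $A:=I-\Delta$ and $g(v):=2v-v^2$, the Fisher--KPP equation $v_t-\Delta v=v-v^2$ reads
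\[
(v_t,w)+a(v,w)=(g(v),w),\qquad a(u,w):=(\nabla u,\nabla w)+(u,w).
\]
Its solution operator is $G(v_0):=v(T)$.

\begin{assumption}[Data]\label{ass_data}
The set $\calA$ of initial conditions is bounded in $H^s(\Omega)$ for every $s$, and its members satisfy $0\le v_0\le1$. The inputs follow a fixed probability measure $\mu$ on $\calA$ with $\int|G(v_0)|_{H^{r+1}}^2\,d\mu>0$.
\end{assumption}

The last condition is used only in lower bounds, whose constants may depend on $\mu$. The maximum principle gives $0\le v\le1$. With the product estimate $\norm{v^2}_{H^s}\lesssim\norm{v}_{L^\infty}\norm{v}_{H^s}$, it follows that $v$, $v_t$ and $v_{tt}$ are bounded in every $H^s$, uniformly on $[0,T]$ and on $\calA$. For operators we write $\norm{F}_\mu^2:=\int\norm{F(v_0)}^2d\mu$.

\subsection{Space and time discretizations}
We call a conforming simplicial mesh $\T$ \emph{regular} if its elements have diameter $\lesssim h$ and inradius $\gtrsim h$. Let $V_h$ be its continuous $P_r$ Lagrange space, so $\dim V_h\sim N$. Let $P_h$ and $R_h$ be the orthogonal projections onto $V_h$ for $(\cdot,\cdot)$ and $a(\cdot,\cdot)$, and define $A_h$ on $V_h$ by $(A_hu,w)=a(u,w)$. Then $A_hR_h=P_hA$. We use the standard estimates
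\begin{align}
\norm{u-R_hu}+h\norm{u-R_hu}_{H^1}&\lesssim h^j\norm{u}_{H^j},\qquad 1\le j\le r+1,\label{eq_ritz}\\
\norm{u-R_hu}_{W^{1,\infty}}&\lesssim h^r\norm{u}_{W^{r+1,\infty}}.\label{eq_ritz_max}
\end{align}
See \cite{thomee} for the first. The second follows from the $W^{1,\infty}$ stability of $R_h$, which on the torus is a consequence of the interior estimates of \cite{schatz}.

Let $t_n=n\dt$, $T=N_t\dt$, and $\partial w^n:=(w^{n+1}-w^n)/\dt$. The training data are produced by
\begin{equation}\label{eq_scheme}
v_h^0=P_hv_0,\qquad \partial v_h^n+A_hv_h^n=P_hg(v_h^n),\qquad G_h(v_0):=v_h^{N_t}.
\end{equation}
This is the scheme unrolled in \cite{zhang}, with exact quadrature and $L^2$-projection as the encoder.

\begin{assumption}[CFL]\label{ass_cfl}
The step $\dt\lesssim h^2$ is deterministic. For a fixed $c_0\in(0,1)$, the spectrum of $\dt A_h$ lies in $[0,2-c_0]$ on all meshes considered.
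\end{assumption}

By the inverse inequality, this holds whenever $\dt\le ch^2$ with $c$ small enough.

\subsection{Random meshes}
Divide $\Omega$ into $N$ cubes $Q$ of side $h$, and give each cube an independent random seed $\omega_Q$.

\begin{assumption}[Random mesh]\label{ass_mesh}
The mesh $\T(\omega)$ is defined measurably on an event $\mathcal E$ of probability at least $1/2$. We write $\Prob$ and $\E$ for probability and expectation conditional on $\mathcal E$.
\begin{enumerate}[label=(\alph*)]
\item Every $\T(\omega)$ is regular, with uniform constants.
\item An element that belongs to only one of $\T(\omega)$ and $\T(\omega')$ lies within distance $C\Lambda h$ of a cube $Q$ with $\omega_Q\ne\omega_Q'$.
\item The law of $\T$ is invariant under all translations of the torus.
\end{enumerate}
\end{assumption}

A common mesh generator has these properties. One throws points at random, rejects those that come too close to earlier ones or would create a flat simplex, and takes the Delaunay triangulation. Appendix~\ref{app_mesh} gives the construction and the proof. The mesh is drawn \emph{once}, and all training labels are computed on it.

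\subsection{The effective scheme}
Let $e_k(x)=e^{2\pi ik\cdot x}$ and $a_k=1+4\pi^2|k|^2$ for $k\in\Z^d$. By (c), the operator $\E R_h$ commutes with translations, so $\E R_he_k=m_ke_k$ for some numbers $m_k$. Galerkin orthogonality gives
\[
a_km_k=\E\norm{R_he_k}_{H^1}^2=a_k-\E\norm{e_k-R_he_k}_{H^1}^2 .
\]
Hence $m_{-k}=m_k$, $m_0=1$, and by \eqref{eq_ritz},
\begin{equation}\label{eq_symbol}
0\le1-m_k\lesssim\min\{1,(h|k|)^{2r}\}.
\end{equation}
Let $\Pi$ be the projection onto the modes $|k|\le h^{-1/2}$. On these modes $m_k\ge1/2$, and we set $\bar Ae_k:=(a_k/m_k)e_k$. Equivalently, $\bar A^{-1}=\E[A_h^{-1}P_h]$ there.

\begin{definition}
The \emph{effective scheme} is
\[
\bar v^0=\Pi v_0,\qquad \partial\bar v^n+\bar A\bar v^n=\Pi g(\bar v^n),\qquad \bar G(v_0):=\bar v^{N_t}.
\]
\end{definition}

It depends on $\dt$ and on the law of the mesh, but not on the mesh that was drawn.

\subsection{Network structure and training}
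Let $\calF_J$ consist of the operators \eqref{eq_operator} in which each $b_j$ is a ReLU network of width $\lceil\Lambda\rceil$ and depth $\lceil\Lambda^3\rceil$, and the $p_j$ are arbitrary elements of $L^2(\mu)$. The basis side has $O(J\Lambda^5)$ weights. For $J\le N$ its capacity is therefore
\begin{equation}\label{eq_capacity}
D\lesssim J\Lambda^9 .
\end{equation}
The loss is $\Loss(F):=\norm{F-G_h}_\mu^2$. We call $\hat F\in\calF_J$ \emph{trained} if
\[
\Loss(\hat F)\le\inf_{\calF_J}\Loss+h^{2r+2+d}.
\]

\begin{remark}[Coefficient networks]
For fixed $b_j$, the best coefficients are linear functions of $v_h^{N_t}$. The unrolled ReLU network of \cite[Proposition 1]{zhang} reproduces $v_h^{N_t}$ to any tolerance. Its proof does not use the boundary condition, and its boundedness hypothesis follows from Lemma~\ref{lem_numerical} below. So the infimum is unchanged if the $p_j$ are required to be that network followed by one linear layer, and our results cover that architecture.
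\end{remark}

\section{Fisher--KPP Study and Analysis}\label{sec_kpp}
Assumptions~\ref{ass_data} and~\ref{ass_cfl} are in force from now on. Assumption~\ref{ass_mesh} is in force in Sections~\ref{sec_conc}--\ref{sec_law}.

\subsection{Preparation: stability and numerical error}
Put $\Gamma_h:=A_h^{-1}P_h=R_hA^{-1}$. The following lemma is a form of the classical comparison with the Ritz projection \cite{thomee}. It is proved in Appendix~\ref{app_stability}.

\begin{lemma}[Stability]\label{lem_stability}
On a regular mesh, let $w^n\in H^2$ satisfy $\norm{R_hw^n}_{L^\infty}\lesssim1$. Define $\theta^n:=v_h^n-R_hw^n$ and
\[
s^{-1}:=v_0-R_hw^0,\qquad s^n:=g(R_hw^n)-Aw^n-\partial R_hw^n\quad(0\le n<N_t).
\]
If $\max_n\norm{s^n}\le\epsilon\lesssim h^2$, then
\[
\max_n\norm{\theta^n}\lesssim\epsilon,\qquad
\norm{\theta^{N_t}}\le\sum_{n=-1}^{N_t-1}\gamma_n\norm{\Gamma_hs^n}.
\]
The weights $\gamma_n\ge0$ do not depend on the mesh, and $\sum_n\gamma_n\lesssim\Lambda$.
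\end{lemma}

\begin{lemma}[Numerical error]\label{lem_numerical}
On every regular mesh,
\[
\max_n\norm{v_h^n-v(t_n)}\lesssim\dt+h^{r+1},\qquad \max_n\norm{v_h^n}_{L^\infty}\lesssim1,\qquad \norm{G_h-G}_\mu\gtrsim h^{r+1}.
\]
\end{lemma}

\begin{proof}
Take $w^n=v(t_n)$ in Lemma~\ref{lem_stability}, and let $\rho=R_hv-v$. Then, evaluating at $t_n$,
\begin{equation}\label{eq_residual}
s^{-1}=-\rho(0),\qquad s^n=g'(v)\rho-\rho^2-\partial\rho+(v_t-\partial v).
\end{equation}
By \eqref{eq_ritz} and \eqref{eq_ritz_max}, these have norm $\lesssim\dt+h^{r+1}$. This proves the first bound, and the inverse inequality for $\theta^n$ gives the second.

For the third, let $u\in H^{r+2}$ and $w\in V_h$. On an element $K$, the Bramble--Hilbert lemma gives $q\in P_{r+1}$ with $\norm{u-q}_{L^2(K)}+h^{r+1}|u-q|_{H^{r+1}(K)}\lesssim h^{r+2}|u|_{H^{r+2}(K)}$. Since $w|_K\in P_r$, the inverse inequality gives $h^{r+1}|q|_{H^{r+1}(K)}\lesssim\norm{q-w}_{L^2(K)}$. Summing squares over $K$,
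\begin{equation}\label{eq_saturation}
h^{r+1}|u|_{H^{r+1}}\lesssim\norm{u-w}+h^{r+2}|u|_{H^{r+2}}.
\end{equation}
Take $u=G(v_0)$ and $w=G_h(v_0)$, and use Assumption~\ref{ass_data}.
\end{proof}

\subsection{Concentration of the Ritz projection}\label{sec_conc}
Let $Z:=R_h-\E R_h$. The norm $\norm{Zu}$ is at most of order $h^{r+1}$. The next lemma shows that its component in any fixed direction is smaller than this by a factor $\sqrt N$, up to logarithms. The test function need not have any regularity.

\begin{lemma}\label{lem_conc}
If $\norm{u}_{W^{r+1,\infty}}\le1$ and $\norm{\varphi}\le1$, then
\[
\Prob\bigl(|(Zu,\varphi)|\ge t\sigma_h\bigr)\le Ce^{-ct^2}\qquad(t>0).
\]
\end{lemma}

\begin{proof}
Fix $\omega,\omega'\in\mathcal E$. Let $R,R'$ be the Ritz projections and $\mathcal I,\mathcal I'$ the nodal interpolants on $\T(\omega),\T(\omega')$. Let $U$ be the union of the elements that are not common to both meshes. Put $z=A^{-1}\varphi$, so that $\norm{z}_{H^2}\lesssim1$. We claim that
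\begin{equation}\label{eq_identity}
(R'u-Ru,\varphi)=a(R'u-\mathcal IR'u,\;z-Rz)+a(R'u-u,\;Rz-\mathcal I'Rz).
\end{equation}
The left side equals $a(R'u-Ru,z-Rz)+a(R'u-Ru,Rz)$. In the first term, $Ru$ can be replaced by $\mathcal IR'u$, because $z-Rz$ is orthogonal to the first finite element space. In the second term, $Ru$ can be replaced by $u$. We can then subtract $\mathcal I'Rz$ from $Rz$, because $R'u-u$ is orthogonal to the second space. This proves \eqref{eq_identity}.

Both $R'u-\mathcal IR'u$ and $Rz-\mathcal I'Rz$ vanish on common elements, so both integrals in \eqref{eq_identity} are over $U$. Nodal interpolation is stable in $W^{1,\infty}$ on each element. With \eqref{eq_ritz_max} this gives
\[
\norm{R'u-u}_{W^{1,\infty}}+\norm{R'u-\mathcal IR'u}_{W^{1,\infty}}\lesssim h^r.
\]
For each cube $Q$, let $Q^*$ be the concentric cube of side $Ch$, with $C$ large, and set
\[
\beta_Q:=\norm{z-Rz}_{H^1(Q^*)}+h\norm{z}_{H^2(Q^*)}.
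\]
These numbers depend on $\omega$ but not on $\omega'$. By \eqref{eq_ritz} and finite overlap, $\sum_Q\beta_Q^2\lesssim h^2$. Choose an affine $p$ on $Q^*$ with $\norm{z-p}_{H^1(Q^*)}\lesssim h\norm{z}_{H^2(Q^*)}$. The stability of $\mathcal I'$ and the inverse inequality on $\T(\omega)$ give
\[
\norm{Rz-\mathcal I'Rz}_{W^{1,\infty}(Q)}=\norm{(I-\mathcal I')(Rz-p)}_{W^{1,\infty}(Q)}
\lesssim h^{-d/2}\norm{Rz-p}_{H^1(Q^*)}\lesssim h^{-d/2}\beta_Q .
\]
Also $\norm{z-Rz}_{W^{1,1}(Q)}\lesssim h^{d/2}\beta_Q$. Thus each cube meeting $U$ contributes at most $Ch^{r+d/2}\beta_Q$ to \eqref{eq_identity}.

Let $X:=(R_hu,\varphi)$. By Assumption~\ref{ass_mesh}(b),
\[
|X(\omega)-X(\omega')|\le\sum_{Q:\,\omega_Q\ne\omega'_Q}c_Q(\omega),\qquad
c_Q(\omega):=Ch^{r+d/2}\sum_{\operatorname{dist}(Q',Q)\le C\Lambda h}\beta_{Q'}.
\]
The inner sum has $O(\Lambda^d)$ terms, so $\sum_Qc_Q^2\lesssim\Lambda^{2d}h^{2r+d+2}=\sigma_h^2$. Apply Lemma~\ref{lem_talagrand} to the subsets $\{X\ge y+t\sigma_h\}$ and $\{X\le y\}$ of $\mathcal E$. Since $\mathcal E$ has probability at least $1/2$, we get
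\[
\Prob(X\ge y+t\sigma_h)\,\Prob(X\le y)\le4e^{-ct^2}\qquad(y\in\R).
\]
Taking $y$, and then $y+t\sigma_h$, to be a median gives Gaussian tails about the median. Integrating them shows that the mean is within $C\sigma_h$ of the median.
\end{proof}

A trained network depends on the mesh, so we need a bound which holds for a whole class of test functions at once.

\begin{lemma}\label{lem_uniform}
Let $\norm{u}_{W^{r+1,\infty}}\le1$, and let $\mathcal C$ be a fixed class of pseudo-dimension at most $D\ge1$. Then
\[
\E\sup_{\varphi\in\mathcal C,\ \norm{\varphi}\le1}(Zu,\varphi)^2\lesssim D\Lambda\sigma_h^2 .
\]
\end{lemma}

\begin{proof}
Put $\delta=h^{r+3}\le\sigma_h$, and clip each $\varphi\in\mathcal C$ with $\norm{\varphi}\le1$ to $[-1/\delta,1/\delta]$. This changes it by at most $\delta$ in $L^1$. It increases neither the $L^2$ norm nor the pseudo-dimension. Let $\psi_1,\dots,\psi_n$ be a maximal $\delta$-separated subset of the clipped class in $L^1$. Lemma~\ref{lem_pdim} gives $\log(2n)\lesssim D\Lambda$. Since $\norm{Zu}_{L^\infty}\lesssim1$, each $|(Zu,\varphi)|$ is at most $\max_j|(Zu,\psi_j)|+C\delta$. By Lemma~\ref{lem_conc} and a union bound, the expected square of this maximum is $\lesssim\sigma_h^2\log(2n)$.
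\end{proof}

\subsection{Decomposition of the training data}
We first check that the effective scheme is accurate and smooth.

\begin{lemma}\label{lem_effective}
For each fixed $s\ge2$, $\max_n\norm{\bar v^n-v(t_n)}_{H^s}\lesssim\dt+h^{2r}$. In particular, $\bar v^n$ and $\partial\bar v^n$ are bounded in each fixed $H^s$.
\end{lemma}

\begin{proof}
The difference $y^n=\bar v^n-\Pi v(t_n)$ satisfies $y^0=0$ and
\[
\partial y^n+\bar Ay^n=\Pi\bigl[g(\bar v^n)-g(v)\bigr]+\Pi(v_t-\partial v)-(\bar A-A)\Pi v .
\]
By \eqref{eq_symbol} and the smoothness of $v$, the last two terms and $(I-\Pi)v$ are $O(\dt+h^{2r})$ in $H^s$. Since $\dt\norm{\bar A}\lesssim h$, the map $I-\dt\bar A$ is a contraction on the range of $\Pi$ in $H^s$. The space $H^s$ is an algebra. As long as $\norm{y^n}_{H^s}\le1$, we therefore have
\[
\norm{y^{n+1}}_{H^s}\le(1+C\dt)\norm{y^n}_{H^s}+C\dt(\dt+h^{2r}).
\]
Induction proves the estimate. The bound on $\partial\bar v^n$ follows from the recursion.
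\end{proof}

The next proposition splits the labels into the effective solution, a fluctuation of the Ritz projection, and a remainder.

\begin{proposition}\label{prop_split}
For every $v_0\in\calA$ there is a deterministic $w$ with $\norm{w}_{W^{r+1,\infty}}\lesssim1$ such that
\[
G_h(v_0)=\bar G(v_0)+Zw+\theta,\qquad \E\norm{\theta}^2\lesssim\Lambda^2\sigma_h^2 .
\]
Moreover, $\norm{G_h-\bar G}_\mu\sim h^{r+1}$ for every $\omega\in\mathcal E$.
\end{proposition}

\begin{proof}
Let $w^n:=A^{-1}\bar A\bar v^n$ and $\zeta^n:=Zw^n$. Then $\E R_hw^n=\bar v^n$, so $R_hw^n=\bar v^n+\zeta^n$. By Lemma~\ref{lem_effective}, $w^n$ and $\partial w^n$ are bounded in $W^{r+1,\infty}$. The residuals in Lemma~\ref{lem_stability} are
\[
s^{-1}=(I-\Pi)v_0-\zeta^0,\qquad
s^n=g'(\bar v^n)\zeta^n-Z\partial w^n-(\zeta^n)^2+(I-\Pi)g(\bar v^n).
\]
The terms containing $I-\Pi$ are $O(h^{r+3})$ in $L^2$, by smoothness. We have $\norm{\zeta^n}+\norm{Z\partial w^n}\lesssim h^{r+1}$ and $\norm{\zeta^n}_{L^\infty}\lesssim1$. Hence $\norm{s^n}\lesssim h^{r+1}$, and the lemma applies. With $w=w^{N_t}$ and $\theta=\theta^{N_t}$, it gives the decomposition and $\norm{G_h-\bar G}_\mu\lesssim h^{r+1}$. The reverse bound follows from \eqref{eq_saturation} with $u=\bar G(v_0)$, and Lemma~\ref{lem_effective}.

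It remains to estimate $\Gamma_hs^n$. By \eqref{eq_ritz},
\[
\norm{\Gamma_hs^n}\lesssim\norm{A^{-1}s^n}+h^2\norm{s^n}\lesssim\norm{A^{-1}s^n}+h^{r+3}.
\]
Because $d\le3$, the series $\sum_ka_k^{-2}$ converges. For deterministic $\psi$ and $u$, bounded in $L^\infty$ and $W^{r+1,\infty}$ respectively, Lemma~\ref{lem_conc} gives
\[
\E\norm{A^{-1}(\psi Zu)}^2=\sum_ka_k^{-2}\,\E|(Zu,\psi e_k)|^2\lesssim\sigma_h^2 .
\]
This covers all terms that are linear in $Z$. The same series gives $\norm{A^{-1}(\zeta^n)^2}\lesssim\norm{\zeta^n}^2\lesssim h^{2r+2}\le\sigma_h$. Thus $\E\norm{\Gamma_hs^n}^2\lesssim\sigma_h^2$ for every $n$. Lemma~\ref{lem_stability} and Minkowski's inequality finish the proof.
\end{proof}

\subsection{What a network of limited capacity can fit}\label{sec_law}
Our first theorem says that the training loss is a constant plus the squared distance to the effective scheme, up to a small error. It holds for all weights simultaneously, and hence for every training algorithm.

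\begin{theorem}\label{thm_loss}
Let $\calB$ have capacity at most $D$. There is a random variable $\kappa\ge0$ with
\[
\E\kappa^2\lesssim\Lambda^{2d+2}\,h^{2r+2}\,\frac DN
\]
such that every operator $F$ with values in $\calB$ and $\norm{F}_\mu<\infty$ satisfies
\begin{equation}\label{eq_pythagoras}
\Bigl|\Loss(F)-\Loss(\bar G)-\norm{F-\bar G}_\mu^2\Bigr|\le2\kappa\norm{F-\bar G}_\mu .
\end{equation}
In particular, $\Loss(F)\ge\Loss(\bar G)-\kappa^2$. If two such operators satisfy $\Loss(\hat F)\le\Loss(F)+\eta^2$ with $\eta\ge0$, then
\begin{equation}\label{eq_oracle}
\norm{\hat F-\bar G}_\mu\le\norm{F-\bar G}_\mu+2\kappa+\eta .
\end{equation}
The constant in the bound for $\kappa$ does not depend on $\mu$.
\end{theorem}

\begin{proof}
Let $\xi=G_h-\bar G$. For $v_0\in\calA$ define
\[
\kappa(v_0):=\sup\bigl\{|(\xi(v_0),\varphi)|:\ \varphi\in\calB+\R\bar G(v_0),\ \norm{\varphi}\le1\bigr\},\qquad
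\kappa^2:=\int\kappa(v_0)^2d\mu .
\]
These quantities are measurable because $L^2$ is separable. The class in the supremum is deterministic and has pseudo-dimension at most $D$. Proposition~\ref{prop_split} and Lemma~\ref{lem_uniform} give $\E\kappa(v_0)^2\lesssim D\Lambda\sigma_h^2+\Lambda^2\sigma_h^2$. Integration over $\mu$ proves the bound for $\kappa$.

The class is closed under scalar multiplication, so
\[
\bigl|\bigl(\xi(v_0),F(v_0)-\bar G(v_0)\bigr)\bigr|\le\kappa(v_0)\norm{F(v_0)-\bar G(v_0)} .
\]
Expanding $\Loss(F)=\norm{(F-\bar G)-\xi}_\mu^2$ and using Cauchy--Schwarz gives \eqref{eq_pythagoras}. Completing the square gives the lower bound on the loss, and also $(\norm{\hat F-\bar G}_\mu-\kappa)^2\le(\norm{F-\bar G}_\mu+\kappa)^2+\eta^2$. This implies \eqref{eq_oracle}.
\end{proof}

The measure $\mu$ may be the empirical measure of a finite training set. Theorem~\ref{thm_loss} also applies to other activations, such as $\tanh$, for which the capacity is polynomial in the number of weights \cite{karpinski}.

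To show that the rate is sharp we need two constructions. Let $k$ range over $\Z^d/h^{-1}\Z^d$, and write $|k|$ for the smallest norm of a representative. The spaces
\[
H_k:=\{u\in L^2:\ u(x+hj)=e^{2\pi ihk\cdot j}u(x)\ \text{ for all } j\in\Z^d\}
\]
decompose $L^2$ orthogonally. We denote by $u_k$ the component of $u$ in $H_k$. A regular mesh is \emph{uniform} if it is invariant under translation by $h\Z^d$. The next two lemmas are proved in Appendices~\ref{app_decay} and~\ref{app_networks}.

\begin{lemma}\label{lem_decay}
Let $u=\bar G(v_0)$, or let $u=G_h(v_0)$ on a uniform mesh. There is $t_*>0$, independent of $h$, such that $\sum_ke^{t_*|k|}\norm{u_k}\lesssim1$.
\end{lemma}

For $u=\bar G(v_0)$, the components $u_k$ are single Fourier modes.

\begin{lemma}\label{lem_networks}
Fix $\nu>0$. Each of the following functions is within $h^\nu$ in $L^2$ of a ReLU network of width $\lceil\Lambda\rceil$ and depth $\lceil\Lambda^3\rceil$:
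\begin{enumerate}[label=(\roman*)]
\item $1_Kp$, where $K$ is a simplex of inradius $\gtrsim h$ in a mesh of $\Omega$, $p$ is a polynomial of fixed degree, and $\norm{1_Kp}\le1$;
\item the real and imaginary parts of $e_k$, for $|k|\le1/h$;
\item on a uniform mesh, the real and imaginary parts of any $u\in V_h\cap H_k$ with $\norm{u}\le1$.
\end{enumerate}
\end{lemma}

Here $V_h$ is complexified in (iii). Since $\nu$ is arbitrary, polynomially many such functions can be combined with an error of any prescribed algebraic order.

\begin{theorem}[Scaling law on a random mesh]\label{thm_law}
Let $\Lambda^{d+1}\le J\le N$ and $\varepsilon_J:=h^{r+1}\sqrt{J/N}$. With probability $1-O(1/\Lambda)$, every trained $\hat F\in\calF_J$ satisfies
\begin{equation}\label{eq_law}
\Lambda^{-d-6}\varepsilon_J\lesssim\norm{\hat F-\bar G}_\mu\lesssim\Lambda^{d+6}\varepsilon_J,
\qquad
\norm{\hat F-G}_\mu\lesssim\dt+h^{2r}+\Lambda^{d+6}\varepsilon_J .
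\end{equation}
If $J\le N\Lambda^{-2d-13}$, the following hold on the same event.
\begin{enumerate}[label=(\roman*)]
\item No operator in $\calF_J$ mimics the scheme: $\Loss(F)\ge(1-O(1/\Lambda))\Loss(\bar G)\gtrsim h^{2r+2}$ for all $F\in\calF_J$.
\item If $r\ge2$ and $\dt=o(h^{r+1})$, then every trained operator is more accurate than its data: $\norm{\hat F-G}_\mu=o\bigl(\norm{G_h-G}_\mu\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first build an operator whose loss is below $\Loss(\bar G)$. By Lemma~\ref{lem_decay}, the Fourier modes $|k|\le C\Lambda$ approximate every $\bar G(v_0)$ within $h^{r+5}$. They require $O(\Lambda^d)\le J/2$ basis networks.

Let $\xi=G_h-\bar G$, and let $S$ be the union of the $\lfloor cJ\rfloor$ elements which contribute most to $\norm{\xi}_\mu^2$. There are $O(N)$ elements, so Proposition~\ref{prop_split} gives $\norm{1_S\xi}_\mu^2\gtrsim\varepsilon_J^2$. On each element, $\xi(v_0)$ is a polynomial minus a uniformly smooth function. It is therefore uniformly within $Ch^{r+5}$ of a polynomial of degree $r+4$. For small $c$, the remaining basis networks suffice to approximate an orthonormal basis of $P_{r+4}(K)$ for every $K\subset S$.

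By Lemma~\ref{lem_networks}, some $F\in\calF_J$ thus satisfies $\norm{F-\bar G-1_S\xi}_\mu\lesssim h^{r+5}$. Since $\norm{\xi}_\mu\lesssim h^{r+1}$,
\[
\Loss(F)\le\norm{\xi}_\mu^2-\norm{1_S\xi}_\mu^2+Ch^{2r+6}.
\]
Both $h^{2r+6}$ and the training tolerance are $o(\varepsilon_J^2)$. Hence $\Loss(\hat F)\le\Loss(\bar G)-c'\varepsilon_J^2$ for a constant $c'>0$. With $y=\norm{\hat F-\bar G}_\mu$, inequality \eqref{eq_pythagoras} now reads $y^2+c'\varepsilon_J^2\le2\kappa y$. Therefore
\[
\frac{c'\varepsilon_J^2}{2\kappa}\le y\le2\kappa .
\]
By \eqref{eq_capacity}, $\E\kappa^2\lesssim\Lambda^{2d+11}\varepsilon_J^2$. Markov's inequality gives $\kappa\le\Lambda^{d+6}\varepsilon_J$ with probability $1-O(1/\Lambda)$. Together with Lemma~\ref{lem_effective}, this proves \eqref{eq_law}.

If $J\le N\Lambda^{-2d-13}$, then $\Lambda^{d+6}\varepsilon_J\le h^{r+1}\Lambda^{-1/2}$. Part (i) follows from $\Loss(F)\ge\Loss(\bar G)-\kappa^2$ and Proposition~\ref{prop_split}. Part (ii) follows from \eqref{eq_law} and Lemma~\ref{lem_numerical}.
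\end{proof}

\begin{remark}[Larger networks are less accurate]
Take $P_2$ elements in two dimensions and $\dt\le h^4$. The data have error of order $h^3$. Up to logarithms, \eqref{eq_law} shows that the trained network has error $h^4\sqrt J$ against the exact solution, once $J$ exceeds a fixed power of $\Lambda$. The error grows with the size of the network, although the loss uses the full input distribution and the labels carry no sampling noise.
\end{remark}

\begin{remark}[The time step is learned]
If $r=1$, or if $\dt\sim h^2$ as in \cite{zhang}, we do not claim a better order than the data. In these cases too, for $J\le N\Lambda^{-2d-13}$, we have $\hat F-G=(\bar G-G)+o(h^{r+1})$. The network inherits the Euler error and the mean error of the elliptic operator, and it discards the error of the particular mesh.
\end{remark}

\subsection{Uniform meshes}
The randomness of the mesh cannot be dropped. On a uniform mesh, the same architecture mimics the scheme with exponentially fewer basis networks.

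\begin{theorem}\label{thm_uniform}
Fix $\nu>0$. Suppose that the mesh is uniform and $J\ge\Lambda^{d+1}$, or that the mesh is regular and $J\ge CN$ with $C$ large enough. Then $\inf_{\calF_J}\Loss\le h^{2\nu}$. Consequently, every trained $\hat F\in\calF_J$ satisfies
\[
\norm{\hat F-G}_\mu=(1+o(1))\norm{G_h-G}_\mu .
\]
\end{theorem}

\begin{proof}
On a uniform mesh, the components of $G_h(v_0)$ lie in $V_h\cap H_k$. This space has bounded dimension, since its members are determined by their nodal values in one cube. By Lemma~\ref{lem_decay}, the components with $|k|>C_\nu\Lambda$ contribute at most $h^{\nu+1}$. The others lie in a fixed space of dimension $O(\Lambda^d)$, to which we apply Lemma~\ref{lem_networks}(iii). On an arbitrary regular mesh, apply Lemma~\ref{lem_networks}(i) to a basis of $P_r(K)$ for each $K$.

Taking $\nu=r+3$, we get $\norm{\hat F-G_h}_\mu\lesssim h^{r+1+d/2}$. This is $o(\norm{G_h-G}_\mu)$ by Lemma~\ref{lem_numerical}.
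\end{proof}

Together with Theorem~\ref{thm_law}(i), this locates the threshold on a random mesh between $N\Lambda^{-2d-13}$ and $CN$.

\subsection{Dirichlet boundary conditions}\label{sec_dirichlet}
We now take $\Omega=(0,1)^d$ and $V_h\subset H_0^1(\Omega)$, as in \cite{zhang}. We use the random mesh of the cube from Appendix~\ref{app_mesh}, which satisfies Assumption~\ref{ass_mesh}(a) and (b).

Odd reflection in the faces turns the Dirichlet problem for $A$, and its discretization, into periodic problems. It follows that $\norm{A^{-1}\varphi}_{H^2}\lesssim\norm{\varphi}$, that $A^{-1}$ maps $H_0^1$ to $H^3$, and that $R_h$ is stable in $W^{1,\infty}$. Thus \eqref{eq_ritz} and \eqref{eq_ritz_max} hold for $u\in H_0^1$. We assume that, uniformly on $\calA$,
\begin{equation}\label{eq_regularity}
\sup_{t\le T}\bigl(\norm{v}_{W^{r+1,\infty}}+\norm{v}_{H^{r+2}}+\norm{v_t}_{H^{r+1}}+\norm{v_{tt}}\bigr)\lesssim1 .
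\end{equation}
Lemmas~\ref{lem_stability}--\ref{lem_uniform} then hold with the same proofs, with $Q^*$ intersected with $\Omega$. None of them uses Assumption~\ref{ass_mesh}(c).

\begin{remark}
Condition \eqref{eq_regularity} holds for $r=2$ if the data in Assumption~\ref{ass_data} have compact support. Indeed, $v_t(0)$ and $v_{tt}(0)$ are then smooth and compactly supported, so $v$ is $C^2$ in time with values in the algebra $H^2\cap H_0^1$. The equation then bounds the odd extensions of $v$ and $v_t$ in $H^4\subset W^{2,\infty}$. The odd extension of $v^2$ is also in $W^{2,\infty}$. Hence $v$ is bounded in $W^{4,p}$ for all finite $p$.
\end{remark}

The one new ingredient is a bound on the mean error, which now has a boundary layer. It is proved in Appendix~\ref{app_boundary}.

\begin{lemma}\label{lem_boundary}
Let $r\ge2$, and let $u\in H_0^1$ be bounded in $W^{r+1,\infty}\cap H^{r+2}$. Then $\norm{\E R_hu-u}\lesssim\Lambda h^{r+5/4}$.
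\end{lemma}

\begin{theorem}\label{thm_dirichlet}
Let $r\ge2$ and assume \eqref{eq_regularity}. The conclusions of Theorem~\ref{thm_loss} hold with the exact operator $G$ in place of $\bar G$, and with
\[
(\E\kappa^2)^{1/2}\lesssim\Lambda\bigl(\dt+h^{r+5/4}\bigr)+\Lambda^{d+1}h^{r+1}\sqrt{D/N}.
\]
In particular, let $\dt\le h^{r+2}$ and $J=\lceil N^\alpha\rceil$ with $\frac{r+1}{r+2}<\alpha<1$. There is $c>0$ such that, with probability $1-O(1/\Lambda)$, every trained $\hat F\in\calF_J$ satisfies
\[
\norm{\hat F-G}_\mu\lesssim h^c\norm{G_h-G}_\mu .
\]
\end{theorem}

\begin{proof}
Since $r\ge2$ and $A^{-1}$ maps $H^1_0$ to $H^3$, duality gives
\begin{equation}\label{eq_negative}
\norm{u-R_hu}_{H^{-1}}\lesssim h^{r+2}\norm{u}_{H^{r+1}} .
\end{equation}
The residuals \eqref{eq_residual} therefore satisfy $\norm{\Gamma_hs^n}\le\norm{s^n}_{H^{-1}}\lesssim\dt+h^{r+2}$. Let $u=G(v_0)$. Lemma~\ref{lem_stability} gives
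\[
G_h(v_0)-G(v_0)=Zu+(\E R_hu-u)+\theta,\qquad\norm{\theta}\lesssim\Lambda(\dt+h^{r+2}).
\]
By Lemma~\ref{lem_boundary}, the proof of Theorem~\ref{thm_loss} applies with this decomposition in place of Proposition~\ref{prop_split}.

For the last claim, use piecewise polynomials of degree $r+1$ on a uniform triangulation of width $\sim J^{-1/d}$. By Lemma~\ref{lem_networks}(i), they yield $F\in\calF_J$ with $\norm{F-G}_\mu\lesssim h^{\alpha(r+2)}$. Now apply \eqref{eq_oracle}, \eqref{eq_capacity}, Markov's inequality and Lemma~\ref{lem_numerical}. Any positive $c<\min\{1/4,\ d(1-\alpha)/2,\ \alpha(r+2)-r-1\}$ is admissible.
\end{proof}

\section{Conclusion}
We have determined when a neural operator with learned basis functions mimics the finite element scheme that generated its data. It does so on a uniform mesh at polylogarithmic size. On a random mesh it does so only when it has about as many basis networks as the solver has unknowns. A smaller network learns a scheme with the same time step and no mesh, up to an error $h^{r+1}\sqrt{J/N}$.

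The loss considered here is the exact $L^2$ norm in space, and we have not studied generalization from finitely many inputs. Theorem~\ref{thm_loss} holds for every optimizer, whereas Theorem~\ref{thm_law} concerns near-minimizers. For Dirichlet conditions we prove only an upper bound, and we do not claim that the exponent $5/4$ is sharp.

\section{Appendix}
\subsection{Construction of the random meshes}\label{app_mesh}
The rule against flat simplices below adapts an idea of Chew \cite{chew}. The chain argument is standard in random sequential packing \cite{penrose}.

\medskip\noindent\textbf{The torus.}
Take a Poisson process of intensity $h^{-d}$ on $\Omega\times[0,C_1\Lambda]$. Its points are \emph{darts}, each with a position and an arrival time. The seed $\omega_Q$ is the set of darts in $Q$. Visit the darts in order of arrival. A dart at $x$ becomes a vertex if
\begin{enumerate}[label=(\arabic*)]
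\item every existing vertex is at distance at least $h$ from $x$, and
\item for every nonempty set of at most $d$ existing vertices within $6h$ of $x$, its affine hull is at distance at least $\delta_0h$ from $x$.
\end{enumerate}
Form the Delaunay subdivision of the vertices. If a cell is not a simplex, use its pulling triangulation for the lexicographic order in $\R^d$. This rule is compatible across faces \cite{deloera} and commutes with translations.

A \emph{chain} is a sequence of darts with increasing arrival times and consecutive distances at most $6h$. Let $\mathcal E$ be the event that the arrival times are distinct, that every point is within $3h$ of a vertex, and that every chain has fewer than $\ell:=\lceil C_2\Lambda\rceil$ darts. The process, the rules and the event are translation invariant, which proves (c).

We check that $\mathcal E$ has probability at least $1-h^2$. Let $y$ be the center of a cube $Q$. As long as no vertex is within $2h$ of $y$, each dart in $B(y,h/2)$ passes (1). Only boundedly many vertices are within $7h$ of $y$. So (2) excludes a part of this ball of volume at most $C\delta_0h^d$, which is at most half of it for a small fixed $\delta_0$. Thus $B(y,2h)$ ends without a vertex with probability at most $e^{-cC_1\Lambda}$. Every point is within $h$ of some center, and we take a union bound with $C_1$ large. The expected number of chains of $\ell$ darts is at most $N(CC_1\Lambda)^\ell/\ell!$, which is $o(h^2)$ for $C_2$ large.

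On $\mathcal E$, balls without vertices have radius at most $3h$, so simplices have diameter at most $6h$. List the vertices of a simplex in order of arrival. By (2), each is at distance at least $\delta_0h$ from the affine hull of its predecessors. The volume is thus at least $(\delta_0h)^d/d!$, which proves (a).

For (b), compare two runs. Suppose a dart occurs in both but becomes a vertex in only one. Then some earlier point within $6h$ is a vertex in only one run. Repeating this step, we reach a point which occurs in only one run, after at most $\ell$ steps. So the vertex sets agree at distance more than $6\ell h$ from the cubes where the seeds differ. Whether a simplex is an element depends only on the vertices within $6h$ of it. This proves (b).

\medskip\noindent\textbf{The cube.}
Throw darts on the larger torus $\R^d/2\Z^d$, and let $\T'$ be the mesh just constructed there. For the mesh $\T$ of $\Omega=(0,1)^d$, start with the vertices $h\Z^d\cap\partial\Omega$, and apply the same rules to the darts in $\Omega$. Let $\mathcal E$ be the good event for $\T'$, intersected with the event that each point of $\overline\Omega$ is within $3h$ of a vertex of the new run. By the argument above, it has probability at least $1-h$.

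The convex hull of the vertices is $\overline\Omega$, so $\T$ triangulates the cube. Consider an open ball without vertices, with center $y$, and let $y'$ be the point of $\overline\Omega$ nearest to $y$. There is a vertex $p$ with $|p-y'|\le3h$ and $(p-y')\cdot(y-y')=0$. If $y\notin\overline\Omega$, a lattice point nearest to $y'$ will do. Every $q\in\overline\Omega$ in the closed ball satisfies
\[
|q-y'|^2+|y-y'|^2\le|q-y|^2\le|p-y|^2=|p-y'|^2+|y-y'|^2 .
\]
So the part of the ball in $\overline\Omega$ has diameter at most $6h$. The volume bound also persists: list the lattice vertices of a simplex first, and note that $j+1$ affinely independent lattice points span a $j$-volume of at least $h^j/j!$. Properties (a) and (b) follow as before. The chain argument also shows that $\T$ and $\T'$ have the same elements in $\Omega$ at distance more than $C\Lambda h$ from $\partial\Omega$.

\subsection{Proof of Lemma~\ref{lem_stability}}\label{app_stability}
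Let $E_h=I-\dt A_h$. From \eqref{eq_scheme} and $A_hR_h=P_hA$,
\[
\theta^n=E_h^nP_hs^{-1}+\dt\sum_{j=0}^{n-1}E_h^{n-1-j}P_h\bigl[s^j+g(v_h^j)-g(R_hw^j)\bigr].
\]
Assumption~\ref{ass_cfl} gives $\norm{E_h}\le1$. As long as $\norm{\theta^j}_{L^\infty}\le1$, we have $\norm{g(v_h^j)-g(R_hw^j)}\lesssim\norm{\theta^j}$, and Gronwall's inequality gives $\norm{\theta^n}\lesssim\epsilon$. The inverse inequality then gives $\norm{\theta^n}_{L^\infty}\lesssim h^{2-d/2}$, which closes the induction.

On $[0,2-c_0]$ we have $x|1-x|^n\lesssim1/(n+1)$. Since also $\norm{A_h}\lesssim h^{-2}$, it follows that $\norm{A_hE_h^n}\lesssim1/(t_n+h^2)$. Writing $P_h=A_h\Gamma_h$, we obtain
\[
\norm{\theta^n}\lesssim B_n+\dt\sum_{j=0}^{n-1}\norm{\theta^j},\qquad
B_n:=\frac{\norm{\Gamma_hs^{-1}}}{t_n+h^2}+\dt\sum_{j=0}^{n-1}\frac{\norm{\Gamma_hs^j}}{t_{n-1-j}+h^2}.
\]
Gronwall's inequality gives $\norm{\theta^{N_t}}\lesssim B_{N_t}+\dt\sum_{n<N_t}B_n$. This has the required form, because $\dt\sum_{n\le N_t}(t_n+h^2)^{-1}\lesssim\Lambda$. \qed

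\subsection{Proof of Lemma~\ref{lem_decay}}\label{app_decay}
We use a discrete version of the exponential weight method of Foias and Temam \cite{foias}. Let $u^n$ denote $\bar v^n$, or $v_h^n$ on a uniform mesh. All linear operators in the corresponding recursion preserve each $H_k$, and $H_kH_l\subset H_{k+l}$ for bounded functions. We need three facts.

First, $\norm{u_k^n}_{L^\infty}\lesssim\norm{u_k^n}$. This is clear for Fourier modes. For $u\in V_h\cap H_k$, the function $|u|$ is $h\Z^d$-periodic. Hence $\norm{u}_{L^2(K)}\le h^{d/2}\norm{u}$ on each element, and the inverse inequality applies.

Second, the Rayleigh quotient of $A_h$, or of $\bar A$, is at least $4\pi^2|k|^2$ on the $k$-th component. Since $\dt|k|\lesssim h$, the linear part of the time step has norm at most $\max\{1-4\pi^2\dt|k|^2,\,1-c_0\}\le e^{-\dt|k|}$ there.

Third, $\norm{u^n-v(t_n)}\lesssim h^2$ by Lemmas~\ref{lem_numerical} and~\ref{lem_effective}. There are $N$ components, and the Fourier coefficients of $v(t_n)$ are summable. Therefore $\sum_k\norm{u_k^n}\lesssim1+h^{2-d/2}\lesssim1$.

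Fix $n_0$ and put $y_j=\sum_ke^{j\dt|k|}\norm{u_k^{n_0+j}}$. The first two facts and $|k+l|\le|k|+|l|$ give
\[
y_{j+1}\le y_j+C\dt\,(y_j+y_j^2).
\]
The third gives $y_0\lesssim1$. Hence there is $t_*\in(0,T/2)$, independent of $h$ and $n_0$, such that $y_j\lesssim1$ for $j\dt\le2t_*$. Choose $n_0=N_t-\lceil t_*/\dt\rceil$. \qed

\subsection{Proof of Lemma~\ref{lem_networks}}\label{app_networks}
All networks below have bounded width and depth $O(\Lambda^2)$. They fit in the prescribed architecture because ReLU layers can represent the identity. All tolerances, and the number $\gamma$, are sufficiently high fixed powers of $h$.

(i) Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $K$. The ReLU network
\[
\min\bigl\{1,\ \relu(\min\nolimits_i\lambda_i(x))/\gamma\bigr\}
\]
takes values in $[0,1]$, and equals $1_K$ outside a set of measure $O(\gamma)$. The coefficients of $p$ are bounded by a fixed power of $1/h$. By Lemma~\ref{lem_relu}, a bounded number of approximate multiplications evaluates $p$ and multiplies it by this network. On the torus, we add the results for the boundedly many translates of $K$ that meet $[0,1)^d$.

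(ii) This is Lemma~\ref{lem_relu}, composed with an affine map.

(iii) Write $x=h(j+y)$ with $j\in\Z^d$ and $y\in[0,1)^d$. Then $u(x)=e^{2\pi ihk\cdot j}u(hy)$. Starting from $t=x_i/h$, apply the maps
\[
t\mapsto t-2^l\min\{1,\ \relu(t-2^l)/\gamma\},\qquad l=\lceil\log_2(1/h)\rceil,\dots,1,0 .
\]
The result is $y_i$ whenever $y_i>\gamma$. So a network of depth $O(\Lambda)$ computes $y$ and $j=x/h-y$ exactly, outside a set of measure $O(\gamma)$. The function $y\mapsto u(hy)$ is bounded and piecewise polynomial on boundedly many simplices, so the construction in (i) applies to it. Lemma~\ref{lem_relu} handles the exponential and the final products. We clip the output at a constant level above $\norm{u}_{L^\infty}$, so that the exceptional sets contribute a negligible $L^2$ error. \qed

\subsection{Proof of Lemma~\ref{lem_boundary}}\label{app_boundary}
Extend $u$ to $\R^d/2\Z^d$, keeping its bounds in $W^{r+1,\infty}$ and $H^{r+2}$. Let $R'$ and $\mathcal I'$ be the Ritz projection and interpolant on the mesh $\T'$ of Appendix~\ref{app_mesh}. Put $\rho=R_hu-u$ and $\rho'=R'u-u$. Since $r\ge2$, the maximum norm estimates of \cite{schatz} give
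\[
\norm{\rho'}_{L^\infty}+h\norm{\nabla\rho'}_{L^\infty}\lesssim h^{r+1}.
\]
The bound \eqref{eq_negative} also holds on the torus. Let $\Sigma$ be the $C\Lambda h$-neighborhood of $\partial\Omega$, with $C$ large, so that $|\Sigma|\lesssim\Lambda h$.

Let $q\in V_h$ agree with $R'u$ at the interior nodes of $\T$, and put $\psi=R'u-q$ on $\Omega$. The two meshes agree away from the boundary, so $\psi$ vanishes outside $\Sigma$. Moreover, $\psi$ equals $\rho'$, plus the interpolation error of $u$, minus the interpolant of $\rho'$ at the interior nodes. Hence $|\psi|+h|\nabla\psi|\lesssim h^{r+1}$.

Now let
\[
\chi:=R_hu-q=\rho-\rho'+\psi\in V_h,
\]
extended by zero outside $\Omega$. Galerkin orthogonality on both meshes gives
\[
\norm{\chi}_{H^1}^2=-a(\rho',\chi-\mathcal I'\chi)+a(\psi,\chi).
\]
The function $\chi-\mathcal I'\chi$ is supported in $\Sigma$. The local $W^{1,\infty}$ stability of $\mathcal I'$ and the inverse inequality on $\T$ give $\norm{\mathcal I'\chi}_{H^1}\lesssim\norm{\chi}_{H^1}$. Therefore $\norm{\chi}_{H^1}\lesssim h^r|\Sigma|^{1/2}$. By \eqref{eq_negative} on both meshes,
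\[
\norm{\chi}^2=(\rho-\rho'+\psi,\chi)\lesssim h^{r+2}\norm{\chi}_{H^1}+h^{r+1}|\Sigma|^{1/2}\norm{\chi}.
\]
It follows that $\norm{\rho-\rho'}\le\norm{\chi}+\norm{\psi}\lesssim\Lambda h^{r+5/4}$ on $\mathcal E$.

It remains to bound the mean of $\rho'$. Conditional on the good event for $\T'$ alone, the law of $\T'$ is translation invariant. Then \eqref{eq_symbol} and $r+2\le2r$ bound the $L^2$ norm of the mean by $Ch^{r+2}\norm{u}_{H^{r+2}}$. Conditioning further on $\mathcal E$ removes probability $O(h)$, and so changes the mean by $O(h^{r+2})$. \qed

\end{document}
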